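# The Exact Failure Exponent of Extended Orthogonal Matching Pursuit for Gaussian and Bernoulli Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—The scheme OMP$_\alpha$ of Sahoo and Makur runs Orthogonal Matching Pursuit (OMP) for $m+\lfloor\alpha m\rfloor$ iterations, $0\le\alpha\le1$, to recover an $m$-sparse signal in $\mathbb R^d$ from $N$ random measurements. With $n=\lfloor\alpha m\rfloor+1$, their theorem bounds the failure probability for a fixed signal by $e^{-\mathrm c_0nN/m}$ when $N\ge\mathrm C_0m\ln(d/n)$, with unspecified constants. We determine the exact exponent of this probability for the worst fixed signal as $m\to\infty$ and $N/m\to\infty$, assuming $d\ge4m$ and $N\ge m\ln(d/n)$. The result is uniform in $\alpha$, and the exponent is the same for Gaussian and Bernoulli matrices. In this limit a positive $\mathrm c_0$ exists exactly when $\mathrm C_0>2$, and its best value has a closed form. The upper bound also holds for stable recovery under bounded noise that is independent of the matrix and has a known level.**

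## I. Introduction

In compressed sensing (CS), a signal $\boldsymbol s\in\mathbb R^d$ with $m$ nonzero entries is observed through $\boldsymbol v=\boldsymbol{\Phi s}$, where $\boldsymbol\Phi$ is an $N\times d$ matrix. Orthogonal Matching Pursuit (OMP) estimates $\boldsymbol s$ by choosing one column, or atom, of $\boldsymbol\Phi$ per iteration. For a random $\boldsymbol\Phi$, two questions arise.

1) How many measurements does OMP need?

2) How likely is it to fail when it has them?

For $m$ iterations, Tropp and Gilbert [2] proved that $O(m\ln d)$ Gaussian or Bernoulli measurements suffice for a fixed signal. Fletcher and Rangan [3] obtained the asymptotic bound $2m\ln(d-m)$ in the Gaussian case. Under the restricted isometry property, Zhang [4] recovered all $m$-sparse signals in $30m$ iterations, and Wang and Shim [5] reduced this to $\lceil2.8m\rceil$. Livshitz and Temlyakov [6] reached $\lceil(1+\epsilon)m\rceil$ iterations for random coefficients.

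Sahoo and Makur [1] studied the range between $m$ and $2m$ iterations. Their scheme OMP$_\alpha$ performs $m+\lfloor\alpha m\rfloor$ iterations. Throughout, we write
$$n=\lfloor\alpha m\rfloor+1,\qquad \beta=\frac nm,\qquad \nu=\frac Nm,\qquad R=\frac mN\ln\frac dn .$$

**Theorem 1** (Theorem 2 of [1])**.** *There are constants $\mathrm C_0,\mathrm c_0>0$ with the following property. If $\alpha\in[0,1]$ and $N\ge\mathrm C_0m\ln(d/n)$, then OMP$_\alpha$ with a Gaussian or Bernoulli matrix fails on a fixed $m$-sparse signal with probability at most $e^{-\mathrm c_0\beta N}$.*

The argument in [1] assumes that the wrong selections are independent events, although each one changes all later residuals. It also gives no lower bound. Our aim is to remove that assumption and to find the true exponent.

For $b\ge0$, let $\lambda(b)=2/(1+\sqrt{1+4b})$ be the positive root of $\lambda(1+b\lambda)=1$, and put
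$$E(b)=\ln\frac1{\lambda(b)}-\frac{1-\lambda(b)}2,\qquad \mathcal E(\beta,R)=\max_{0\le b\le\beta}\{E(b)-bR\}.$$

**Theorem 2** (Failure exponent of OMP$_\alpha$)**.** *Fix an admissible ensemble (Section III.A), for example Gaussian or Bernoulli. For every $\varepsilon>0$ there is an $M$ such that the following holds whenever $m\ge M$, $N\ge Mm$, $d\ge4m$ and $\alpha\in[0,1]$.*

*(a) For every fixed $m$-sparse signal,*
$$\mathbb P(\mathrm{OMP}_\alpha\text{ fails})\le e^{-N[\mathcal E(\beta,R)-\varepsilon\beta]}.$$

*(b) If also $R\le1$ and the $m$ nonzero entries have equal magnitude, then*
$$\mathbb P(\mathrm{OMP}_\alpha\text{ fails})\ge e^{-N[\mathcal E(\beta,R)+\varepsilon\beta]}.$$

The error term is proportional to $\beta$, so the theorem is sharp even at $\alpha=0$. Differentiation gives
$$2E(b)=\min_{\mu>0}\{\mu-1-\ln\mu+\ln(1+b\mu)\},\qquad E'(b)=\tfrac12\lambda(b)^2. \tag{1}$$
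Thus $E$ is concave, $E(0)=0$ and $E'(0)=\frac12$. For large $m$ and $N/m$, this has three consequences.

- The exponent is positive exactly when $N>2m\ln(d/n)$. Every $\mathrm C_0>2$ works in Theorem 1, and no $\mathrm C_0\le2$ does. For fixed $\alpha>0$ and large $d/m$, this matches the Gaussian threshold of Basis Pursuit [7] to first order.
- The best $\mathrm c_0$ is $\mathcal E(\beta,1/\mathrm C_0)/\beta$. For $\mathrm C_0>2$, it tends to $\frac12-\frac1{\mathrm C_0}$ as $\beta\to0$.
- For $0<R<\frac12$, the exponent stops growing once $\beta$ reaches $(1-\sqrt{2R})/(2R)$.

We know of no published result that determines this exponent for either ensemble.

*Outline of the paper:* Section II describes the algorithm, and Section III proves Theorem 2. Section IV treats unknown sparsity and noise. Section V tabulates the constants, and Section VI discusses what remains open.

*Notations:* The support of $\boldsymbol s$ is $I$, and atoms $\varphi_j$ with $j\notin I$ are called wrong. For an index set $S$, $G_S=\boldsymbol\Phi_S^T\boldsymbol\Phi_S$, and $\sigma(S)$ is the least eigenvalue of $G_S$. The vector $z_S$ equals $z$ on $S$ and zero elsewhere. Unmarked norms are Euclidean or operator norms. The letter $C$ denotes absolute constants.

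## II. OMP$_\alpha$ for CS Recovery

**Algorithm 1** (OMP$_\alpha$ [1])**.** Start from $\boldsymbol r_0=\boldsymbol v$, $\Lambda_0=\emptyset$, $\hat{\boldsymbol s}=0$ and $t=0$. While $\boldsymbol r_t\ne0$ and $t<m+n-1$:

1) Choose the $j$ maximizing $|\langle\varphi_j,\boldsymbol r_t\rangle|$, taking the smallest index in a tie.
2) Increase $t$ by one and set $\Lambda_t=\Lambda_{t-1}\cup\{j\}$.
3) Let $\hat{\boldsymbol s}$ be the least-squares estimate supported on $\Lambda_t$, and set $\boldsymbol r_t=\boldsymbol v-\boldsymbol\Phi\hat{\boldsymbol s}$.

Failure means that the final $\hat{\boldsymbol s}$ differs from $\boldsymbol s$.

As in [2], we compare the algorithm with runs on fewer atoms. For $S\supseteq I$, the *run on $S$* uses only the atoms in $S$ and continues until the residual vanishes. The *full run* uses all $d$ atoms. For the run on $S$, put
$$\gamma_t=\|\boldsymbol\Phi_S^T\boldsymbol r_t\|_\infty,\qquad \theta_t=m\gamma_t^2/\|\boldsymbol r_t\|^2\quad(\boldsymbol r_t\neq0).$$
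A nonzero residual has $\gamma_t>0$, so no index is selected twice. Selecting $\varphi_j$ lowers $\|\boldsymbol r_t\|^2$ by at least $\gamma_t^2/\|\varphi_j\|^2$.

We will use the implication
$$\|\boldsymbol\Phi z\|^2\ge\mu\|z_I\|^2\text{ for all }z\text{ supported on }S\quad\Longrightarrow\quad\theta_t\ge\mu\text{ for all }t. \tag{2}$$
To see it for $\mu>0$, write $\boldsymbol r_t=\boldsymbol\Phi z$ with $z=\boldsymbol s-\hat{\boldsymbol s}$. The residual is orthogonal to the selected atoms, so $\|\boldsymbol r_t\|^2=\langle\boldsymbol r_t,\boldsymbol\Phi z_I\rangle\le\gamma_t\sqrt m\|z_I\|\le\gamma_t\sqrt{m/\mu}\,\|\boldsymbol r_t\|$.

For $W\subseteq I^c$, let $F_W$ be the event that the run on $I\cup W$ selects all of $W$, or that $\sigma(I\cup W)<1/20$.

**Proposition 1.** *Let $d\ge4m$ and $1\le k\le n$.*

*(i) If OMP$_\alpha$ fails, then $F_W$ occurs for some $W$ with $|W|=k$.*

*(ii) If the full run selects at least $n$ wrong atoms, then OMP$_\alpha$ fails.*

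*Proof.* If the full run selects at least $k$ wrong atoms, let $W$ consist of the first $k$. The run on $I\cup W$ agrees with it until these are selected. Otherwise the full run ends within $m+k-1$ iterations. Failure then makes $\hat{\boldsymbol s}-\boldsymbol s$ a nonzero null vector supported on some $I\cup W$ with $|W|=k$. This proves (i).

Success requires a zero residual and all of $I$ within $m+n-1$ selections. This proves (ii). □

## III. Analysis of OMP$_\alpha$

### A. Admissible Measurements

We call $\boldsymbol\Phi$ admissible if it has the following two properties, which are more specific than those listed in [1].

(P$_0$) The entries of $\sqrt N\boldsymbol\Phi$ are i.i.d. with a fixed symmetric law of variance one.

(P$_1$) If $Z$ is the inner product of a row of $\sqrt N\boldsymbol\Phi$ with a unit vector, then
$$\mathbb E\,e^{\omega Z-qZ^2/2}\le\frac{e^{\omega^2/2}}{\sqrt{1+q}}\qquad(\omega\in\mathbb R,\ 0\le q\le1).$$

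Appendix A verifies (P$_1$) for Gaussian and Bernoulli entries. Taking $q=0$ gives, for an atom $\varphi$ and a fixed unit vector $u$,
$$\mathbb P\{\sqrt N|\langle\varphi,u\rangle|\ge x\}\le2e^{-x^2/2}\qquad(x\ge0). \tag{3}$$

We also use two standard facts [8, Theorem 5.39 and Remark 5.40]. Let $\sqrt NX$ have $N$ i.i.d. rows in $\mathbb R^k$, with second-moment matrix $\Sigma$ and subgaussian norm at most $K_0$.

(V$_1$) For every $\delta>0$ there is $c=c(\delta,K_0)>0$ such that $\mathbb P\{\|X^TX-\Sigma\|>\delta\}\le2e^{-cN}$ whenever $k\le cN$.

(V$_2$) If $X$ is admissible and $k\le N$, then $\mathbb P\{\|X\|>C\}\le e^{-N}$.

**Lemma 1.** *Let $\nu\ge3$, let $X$ consist of at most $3m$ given atoms, and let $\Pi$ be a fixed orthogonal projection of rank $r\le3m$. For $0\le q\le1$ and $x\ge0$,*
$$\mathbb P\Big\{\min_{\|u\|=1}\big(q\|Xu\|^2-\|\Pi Xu\|^2\big)\le x\Big\}\le(e\nu)^{Cm}e^{-\frac N2[\ln(1+q)-x]}.$$

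*Proof.* Fix a unit vector $u$ and put $y=Xu$. By (P$_1$),
$$\mathbb E\,e^{\sqrt N\langle\omega,y\rangle-Nq\|y\|^2/2}\le e^{\|\omega\|^2/2}(1+q)^{-N/2}\qquad(\omega\in\mathbb R^N).$$
Following [9], take $\omega=\sqrt{1-1/\nu}\,\Pi g$ and average over a standard Gaussian vector $g$. This gives
$$\mathbb E\exp\Big(\tfrac N2\big[(1-1/\nu)\|\Pi y\|^2-q\|y\|^2\big]\Big)\le\nu^{r/2}(1+q)^{-N/2}.$$
The unit sphere has a $(1/\nu)$-net of at most $(3\nu)^{3m}$ points. If the event of the lemma occurs and $\|X\|\le C$, the square bracket is at least $-x-C'/\nu$ at some net point. Markov's inequality, a union bound and (V$_2$) finish the proof. □

Taking $\Pi=0$ shows that, for $|S|\le3m$ and $0\le\mu\le1$,
$$\mathbb P\{\sigma(S)\le\mu\}\le(e\nu)^{Cm}e^{-Ng(\mu)/2},\qquad g(\mu)=\begin{cases}\mu-1-\ln\mu,&\mu\ge\frac12,\\ \ln2-\mu,&\mu\le\frac12.\end{cases} \tag{4}$$

### B. Approach to the proof of Theorem 2

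We keep the union bound over sets of wrong atoms from [1]. Lemma 2 bounds the chance that one new atom can disturb a run. Lemma 3 turns this into a product bound for several atoms, with no assumption of independent selections.

When $n$ is proportional to $m$, the product bound is not enough. Wrong selections lower the correlations of the correct atoms, and so make further wrong selections more likely. Lemma 1 measures the cost of this effect. For the lower bound, we exhibit a Gram matrix that realizes it.

### C. Events of wrong selection

Say that a vector $\varphi$ is *quiet at time $t$* of a run if $|\langle\varphi,\boldsymbol r_t\rangle|<\gamma_t$. Fletcher and Rangan [3] controlled such events for Gaussian atoms by Brownian motion. We use the same orthogonal increments together with Dudley's chaining method.

**Lemma 2.** *Let $\nu\ge1$ and $0<\sigma\le1$. Fix $\boldsymbol\Phi_S$ with $S\supseteq I$, $|S|\le3m$ and $\sigma(S)\ge\sigma$. For $\mu\ge0$, an independent atom is quiet at every time with $\theta_t\ge\mu$, except with probability at most*
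$$p(\mu,\sigma)=C\sigma^{-1}(1+\mu\nu)^3e^{-\mu\nu/2}.$$

*Proof.* For $t<t'$, write $\boldsymbol r_t-\boldsymbol r_{t'}=\boldsymbol\Phi z$ with $z$ supported on $\Lambda_{t'}$. This difference is orthogonal to $\boldsymbol r_{t'}$, so
$$\|\boldsymbol\Phi z\|^2=\langle\boldsymbol r_t,\boldsymbol\Phi z\rangle\le\gamma_t\sqrt{t'-t}\,\|z\|\le\gamma_t\sqrt{(t'-t)/\sigma}\,\|\boldsymbol\Phi z\|.$$
The unit vectors $u_t=\boldsymbol r_t/\|\boldsymbol r_t\|$ therefore satisfy
$$\|u_t-u_{t'}\|^2=2\Big(1-\frac{\|\boldsymbol r_{t'}\|}{\|\boldsymbol r_t\|}\Big)\le\frac{2\|\boldsymbol\Phi z\|^2}{\|\boldsymbol r_t\|^2}\le\frac{2\theta_t(t'-t)}{\sigma m}.$$
There are at most $3m$ times. Hence, for $0<\rho\le1$, the set $U=\{u_t:\theta_t\le\Theta\}$ contains a $\rho$-net of at most $L\rho^{-2}$ points, where $L=1+6\Theta/\sigma$.

Fix $x\ge1$ and take such nets at radii $\rho_i=2^{-i}x^{-2}$, $i\ge0$. Link each point of net $i+1$ to a point of net $i$ within distance $\rho_i$. By (3), the chance that $\sqrt N\langle\varphi,\cdot\rangle$ changes by more than $\rho_i(x+2i)$ along some link of some level $i$ is at most
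$$\sum_{i\ge0}2L4^{i+1}x^4e^{-(x+2i)^2/2}\le CLx^4e^{-x^2/2}.$$
The allowed changes sum to at most $6/x$. Applying (3) on the coarsest net with threshold $(x-6/x)_+$ gives
$$\mathbb P\Big\{\max_{u\in U}\sqrt N|\langle\varphi,u\rangle|\ge x\Big\}\le CLx^4e^{-x^2/2}. \tag{5}$$

The lemma is trivial if $\mu\nu<1$. Otherwise, for $i\ge0$, consider the times with $\mu\nu+i\le\nu\theta_t<\mu\nu+i+1$. An atom that is not quiet at time $t$ has $\sqrt N|\langle\varphi,u_t\rangle|\ge\sqrt{\nu\theta_t}$. Apply (5) with $x^2=\mu\nu+i$ and $\Theta=x^2+1$, and sum over $i$. □

The next lemma is in the spirit of the random sampling arguments of Clarkson and Shor [10].

**Lemma 3.** *Let $\nu\ge1$, $0<\sigma\le1$, $I\subseteq S$, $|S|\le3m$ and $W\subseteq S\setminus I$. Fix all atoms in $S\setminus W$. Let $\mathcal A$ be the event that $\sigma(S)\ge\sigma$, that the run on $S$ selects all of $W$, and that $\theta_t\ge\mu$ throughout. Then*
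$$\mathbb P(\mathcal A)\le\big(2e\,p(\mu,\sigma)\big)^{|W|}.$$

*Proof.* Put $k=|W|$ and $p=p(\mu,\sigma)$. We may assume $p<\frac12$. Draw $L=\lfloor1/p\rfloor$ independent copies of each atom in $W$. A *transversal* picks one copy for each index. Call it *good* if $\mathcal A$ holds for it and all $(L-1)k$ unused copies are quiet throughout its run. By Lemma 2, each transversal is good with probability at least
$$\mathbb P(\mathcal A)(1-p)^{(L-1)k}\ge e^{-k}\,\mathbb P(\mathcal A).$$

At most one transversal is good. Indeed, suppose two are, and that their runs agree up to some time. At that time, the largest correlation among all copies and fixed atoms is attained only by atoms available to both runs. The tie rule then makes the same selection in both. By induction the runs select the same copies. Each run selects its entire transversal, so the transversals are equal.

Consequently $L^ke^{-k}\,\mathbb P(\mathcal A)\le1$. Since $L\ge1/(2p)$, the claim follows. □

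Split $F_W$ according to whether $\sigma(I\cup W)>\mu$. Then (2), (4) and Lemma 3 give, for $|W|\le2m$, $\nu\ge3$ and $\frac12\le\mu<1$,
$$\mathbb P(F_W)\le\big(C\nu^3e^{-\mu\nu/2}\big)^{|W|}+(e\nu)^{Cm}e^{-Ng(\mu)/2}. \tag{6}$$

### D. Proof of Theorem 2(a)

Part (a) is trivial for $R\ge\frac12$. For both parts, it therefore suffices to consider a sequence of instances with
$$m\to\infty,\qquad\nu\to\infty,\qquad\beta\to\bar\beta\in[0,1],\qquad R\to\bar R\in[0,1].$$
Write $P_{\rm f}$ for the failure probability. We must compare $-(\beta N)^{-1}\ln P_{\rm f}$ with the limit of $\mathcal E(\beta,R)/\beta$. That limit is $(\frac12-\bar R)_+$ if $\bar\beta=0$, and $\mathcal E(\bar\beta,\bar R)/\bar\beta$ otherwise. Note that $(e\nu)^{Cm}=e^{o(N)}$.

*Case $\bar\beta=0$.* Fix $\mu\in[\frac12,1)$ and take $|W|=n$. The second term of (6) is negligible, because $n\nu=\beta N=o(N)$. Also $\binom dn\le e^{n+\beta RN}$. Proposition 1 gives
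$$P_{\rm f}\le e^{-\beta N(\mu/2-\bar R-o(1))}.$$
Let $\mu\to1$ and use $P_{\rm f}\le1$.

*Case $\bar\beta>0$.* We claim that
$$|W|/m\to b\in(0,1]\quad\Longrightarrow\quad\mathbb P(F_W)\le e^{-N(E(b)-o(1))}. \tag{7}$$
Given the claim, fix $0<b\le\bar\beta$ and take $k=\min\{n,\lfloor bm\rfloor\}$ in Proposition 1. Since $\ln\binom dk\le N(b\bar R+o(1))$, we get $P_{\rm f}\le e^{-N(E(b)-b\bar R-o(1))}$. Optimizing over $b$ proves (a).

It remains to prove (7). We have $g(1/20)/2>0.32>E(1)$. By (4), we may restrict attention to the event $\sigma(I\cup W)\ge1/20$.

Fix an integer $B$, and put $h=b/B$ and $w=\lfloor|W|/B\rfloor$. Divide the first $Bw$ wrong selections into consecutive groups $W_1,\dots,W_B$ of size $w$. There are at most $(B+1)^{|W|}=e^{o(N)}$ possible groupings, so we may fix one.

Put $S_0=I$ and $S_i=S_{i-1}\cup W_i$. On the event under consideration, the run on $S_i$ selects all of $W_i$, and $\sigma(S_i)\ge1/20$.

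Let $q_i$ be the squared cosine of the smallest angle between the spans of $\boldsymbol\Phi_{W_i}$ and $\boldsymbol\Phi_{S_{i-1}}$. Set
$$\mu_0=\min\{1,\sigma(I)\},\qquad\mu_i=(1-q_i)\mu_{i-1}.$$
For $z$ supported on $S_i$, we have $\|\boldsymbol\Phi z\|^2\ge(1-q_i)\|\boldsymbol\Phi z_{S_{i-1}}\|^2$. Iterating gives $\|\boldsymbol\Phi z\|^2\ge\mu_i\|z_I\|^2$. By (2), the run on $S_i$ has $\theta_t\ge\mu_i$.

Partition $[0,1]^{B+1}$ into finitely many cubes of side $\zeta$, and fix the cube containing $(\mu_0,q_1,\dots,q_B)$. Superscripts $-$ and $+$ denote minima and maxima over that cube. By (4), the condition on $\mu_0$ has probability at most $e^{-Ng(\mu_0^+)/2+o(N)}$.

Now reveal the groups in order. The conditions at stage $i$ depend only on $\boldsymbol\Phi_{S_i}$. Given earlier atoms that meet their own conditions, the probability of stage $i$ has two upper bounds:
$$e^{-\frac N2h\mu_i^-+o(N)}\quad\text{by Lemma 3},\qquad e^{-\frac N2\ln(1+q_i^-)+o(N)}\quad\text{by Lemma 1 with }x=0.$$
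Take the smaller bound at each stage, multiply, sum over the cubes, and let $\zeta\to0$. By uniform continuity, the resulting exponent is at least the minimum over $[0,1]^{B+1}$ of
$$\frac12\Big[g(\mu_0)+\sum_{i=1}^B\max\{h\mu_i,\ln(1+q_i)\}\Big]. \tag{8}$$
Appendix B shows that (8) is at least $E(b)-h$. Letting $B\to\infty$ proves (7). □

### E. Proof of Theorem 2(b)

By symmetry and scaling, we may take $\boldsymbol s=\mathbf 1_I$. Fix $\zeta\in(0,\frac12]$.

**1) The case $\bar\beta=0$.** We show that most wrong atoms with a large initial correlation are eventually selected. Put
$$x=1+2\zeta,\qquad J=\{j\notin I:\langle\varphi_j,\boldsymbol v\rangle\ge x\},\qquad n'=\lfloor(1+\zeta)n\rfloor.$$

*The size of $J$.* Write $v_l=Z_l/\sqrt\nu$. The $Z_l$ are i.i.d. with variance one and bounded fourth moment. Hence there are events $\mathcal G$, depending only on $\boldsymbol\Phi_I$ and of probability tending to one, on which uniformly
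$$\frac1N\sum_lZ_l^2\to1,\qquad\frac1N\sum_lZ_l^2\mathbf 1\{|Z_l|>m^{1/4}\}\to0.$$
Let $\psi$ be the logarithmic moment generating function of the entry law. It satisfies $0\le\psi(y)\le y^2/2$, and $\psi(y)\sim y^2/2$ at zero. On $\mathcal G$, for every real $\omega$ and $j\notin I$,
$$\frac1\nu\ln\mathbb E\big[e^{\omega\nu\langle\varphi_j,\boldsymbol v\rangle}\mid\boldsymbol\Phi_I\big]=\frac mN\sum_l\psi\Big(\frac{\omega Z_l}{\sqrt m}\Big)\to\frac{\omega^2}2 .$$
By the Gärtner–Ellis theorem [11, Theorem 2.3.6], this convergence implies
$$p_0:=\mathbb P(j\in J\mid\boldsymbol\Phi_I)=e^{-\nu(x^2/2+o(1))}.$$
Split $I^c$ into $n'$ groups of at least $d/(4n)$ indices, and require each group to meet $J$. This gives
$$\mathbb P(|J|\ge n'\mid\boldsymbol\Phi_I)\ge\Big(\tfrac12\min\Big\{1,\frac{dp_0}{4n}\Big\}\Big)^{n'}=e^{-n'\nu[(x^2/2-\bar R)_++o(1)]}. \tag{9}$$

*Exceptional atoms.* Condition on $\boldsymbol\Phi_I$ in $\mathcal G$ and on a set $J$ with $|J|\ge n'$. The wrong atoms remain independent. Let $J'$ consist of the first $n'$ elements of $J$.

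For any run, let $t_*$ be the first time with $\gamma_{t_*}\le1+\zeta$, and call $\boldsymbol v-\boldsymbol r_{t_*}$ its *displacement*. Let $\Delta_j$ be the displacement of the run on all atoms except $j$. Call $j\in J'$ *exceptional* if
$$\|\Delta_j\|^2\le\zeta^2m/5\quad\text{and}\quad\langle\varphi_j,\Delta_j\rangle\ge\zeta.$$
The vector $\Delta_j$ does not depend on $\varphi_j$. By (3), the conditional probability that $j$ is exceptional is at most $2e^{-5\nu/2}/p_0=o(1)$. By Markov's inequality, with conditional probability $1-o(1)$ at most $\zeta n$ indices are exceptional.

*Success forces many exceptional atoms.* Put $\delta=\zeta^3/20$. Since $\ln\binom dn=o(N)$, (V$_1$) shows that $\|G_{I\cup W}-\mathrm{Id}\|\le\delta$ for all $|W|\le n$, except with unconditional probability $e^{-cN}$.

Suppose that this holds and that OMP$_\alpha$ succeeds. The full run then uses fewer than $n$ wrong atoms, so $\|\boldsymbol r_{t_*}\|^2\ge(1-\delta)(m-t_*)$. Each of its first $t_*$ iterations lowers the squared residual by at least $(1+\zeta)^2/(1+\delta)\ge1+\zeta$. Its displacement $\Delta$ therefore obeys
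$$(1+\zeta)t_*\le\|\Delta\|^2=\|\boldsymbol v\|^2-\|\boldsymbol r_{t_*}\|^2\le2\delta m+t_*.$$
It follows that $\|\Delta\|^2\le4\delta m/\zeta=\zeta^2m/5$.

At least $n'-n+1>\zeta n$ indices of $J'$ are never selected. Each has $\Delta_j=\Delta$ and $\langle\varphi_j,\Delta\rangle\ge x-(1+\zeta)=\zeta$, so each is exceptional. We conclude that
$$P_{\rm f}\ge(1-o(1))\,\mathbb P(\mathcal G,\ |J|\ge n')-e^{-cN}.$$
The last term is negligible against (9), because $n'\nu=o(N)$. Letting $\zeta\to0$ settles this case.

**2) The case $\bar\beta>0$.** Let $b$ maximize $E(b)-b\bar R$ on $[0,\bar\beta]$, and put $\lambda=\lambda(b)$. Take an integer $B\ge2$ so large that $h=\bar\beta/B$ satisfies $(1+\zeta)(1-4h)>1$. Define
$$a_0=\lambda,\qquad c_i=\sqrt{(1+\zeta)a_{i-1}\max\{a_{i-1},2\bar R\}},\qquad a_i=a_{i-1}-hc_i^2\quad(1\le i\le B+2).$$
Then $a_i\ge(1-4h)a_{i-1}>0$, the $c_i$ strictly decrease, and $c_i>a_{i-1}$. We can also fix $\mu$ with
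$$2\bar R<\mu<\min_{1\le i\le B+1}c_{i+1}^2/a_{i-1}.$$

Let $W\subseteq I^c$ be the union of disjoint blocks $W_1,\dots,W_{B+2}$ of size $\lfloor hm\rfloor$. Put $W_0=I$ and $S=I\cup W$, so that $|S|\le3m$. Define a symmetric target matrix $G^0$ by
$$G^0_{II}=\mathrm{Id}-\frac{1-\lambda}m\mathbf 1\mathbf 1^T,\qquad G^0_{WW}=\mathrm{Id},\qquad G^0_{jl}=\frac{c_i}m\quad(j\in W_i,\ i\ge1,\ l\in I).$$

Let the columns of $H$ be the normalized indicators of $W_0,\dots,W_{B+2}$. The matrix $G^0$ is the identity on the orthogonal complement of the range of $H$. Moreover $H^TG^0H\to\Gamma$, where $\Gamma_{00}=\lambda$, $\Gamma_{0i}=c_i\sqrt h$, and the remaining block is the identity.

The Schur complement of that block is $\det\Gamma=a_{B+2}>0$. Thus the eigenvalues of $G^0$ are bounded above, and eventually bounded below by some $2\sigma>0$. The relative entropy of $\mathcal N(0,\Gamma)$ with respect to $\mathcal N(0,\mathrm{Id})$ is
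$$K=\tfrac12(\lambda-1-\ln a_{B+2}).$$

**Lemma 4.** *For every $\delta>0$, eventually $\mathbb P\{\|G_S-G^0\|\le\delta\}\ge e^{-N(K+\delta)}$.*

*Proof.* We use the usual change of measure for large deviation lower bounds. Let $\xi$ be a row of $\sqrt N\boldsymbol\Phi_S$ and put $Y=H^T\xi$. Then $Y$ converges in law to a standard Gaussian vector, and its fourth moments are bounded.

Let $f$ be the density of $\mathcal N(0,\Gamma)$ relative to $\mathcal N(0,\mathrm{Id})$, clipped to $[1/L,L]$. Let $\mathbb Q$ make the rows i.i.d. with density $f(Y)/\mathbb Ef(Y)$, and let $\Sigma$ be their second-moment matrix.

The law $\mathbb Q$ is invariant under permutations within each block. So $\Sigma$ acts as $\mathbb E_{\mathbb Q}YY^T$ on the range of $H$. On the zero-sum vectors of a block, it acts as the scalar $\frac12\mathbb E_{\mathbb Q}(\xi_j-\xi_l)^2$, where $j\ne l$ lie in that block. This scalar tends to one, because $Y$ is asymptotically independent of $(\xi_j,\xi_l)$.

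As $m\to\infty$ and then $L\to\infty$, we have $\mathbb E_{\mathbb Q}YY^T\to\Gamma$, and the $\mathbb Q$-mean of the log-density of a row tends to $K$. Fix $L$ so that eventually $\|\Sigma-G^0\|\le\delta/2$ and this mean is at most $K+\delta/4$.

The density of a row lies in $[L^{-2},L^2]$, so the rows remain uniformly subgaussian. By (V$_1$) and Chebyshev's inequality, with $\mathbb Q$-probability tending to one, $\|G_S-G^0\|\le\delta$ and $d\mathbb Q/d\mathbb P\le e^{N(K+\delta/2)}$. Changing back to $\mathbb P$ proves the lemma. □

**Lemma 5.** *For some $\delta>0$, eventually the following holds. If $\|G_S-G^0\|\le\delta$, then the run on $S$ selects at least $n$ wrong atoms in its first $T=\lfloor(B+1)hm\rfloor$ iterations, and $\theta_t\ge\mu$ for $t<T$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\|G_S-G^0\|\to0$. Let $mf_i(\tau)$ count the selections from $W_i$ in the first $\tau m$ iterations, interpolated linearly and held constant after the run ends. The $f_i$ are nondecreasing and 1-Lipschitz. Pass to a subsequence on which they converge uniformly, and use the same names for the limits.

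First compute with $G^0$ in place of $G_S$. Put
$$a=\lambda-\sum_{i\ge1}c_i^2f_i,\qquad\chi=\frac{1-f_0}{1-(1-a)f_0}.$$
The normal equations show that $z=\boldsymbol s-\hat{\boldsymbol s}$ equals $(1-a)\chi$ at selected indices of $I$, and $-c_i\chi$ at selected indices of $W_i$. The mean of $z$ over $I$ is $\chi$. Hence unselected atoms of $W_i$ have correlation $c_i\chi$, and $y=z^TG^0z/m$ equals $a\chi$. For $f_0<1$, this gives
$$\frac1y=\frac1a+\frac{f_0}{1-f_0}. \tag{10}$$

Replacing $G^0$ by $G_S$ changes $z$ and the vector of correlations by $o(\sqrt m)$ in norm, uniformly over selected sets. So $\|\boldsymbol r_t\|^2/m\to y$. Wherever $f_i<h$, averaging over the unselected atoms of $W_i$ gives $\gamma_t\ge c_iy/a-o(1)$.

All atoms in $S$ have squared norm at most $1+o(1)$. Therefore $-y'\ge(c_iy/a)^2$ almost everywhere on intervals where $f_i<h$ and $f_0<1$. By (10), on these intervals
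$$\frac{f_0'}{(1-f_0)^2}+\sum_{j\ge1}\frac{c_j^2}{a^2}f_j'\ge\frac{c_i^2}{a^2},\qquad\sum_{j\ge0}f_j'=1. \tag{11}$$

We claim that the limit exhausts $W_1,\dots,W_{B+1}$ in order, with $f_0=0$. Suppose this holds up to a time $\tau_0\in[(i-1)h,ih)$. Just after $\tau_0$, the blocks $W_1,\dots,W_{i-1}$ are exhausted and $f_i<h$. Also $c_i/a>1/(1-f_0)$ there, because $a\le a_{i-1}<c_i$ and $f_0$ is small. Since $c_j<c_i$ for $j>i$, (11) forces $f_i'=1$. The claim follows by continuity.

Thus $(\bar\beta+h-o(1))m\ge n$ wrong atoms are selected by time $T$. On $[(i-1)h,ih]$ we have $f_{i+1}=0$ and $y=a\le a_{i-1}$. This gives $\theta_t\ge c_{i+1}^2/a_{i-1}-o(1)>\mu$ uniformly, contradicting the choice of the sequence. □

We now restore the other atoms. Fix $\delta\le\sigma$ small enough for Lemma 5. For each $W\subseteq I^c$ of size $n'=(B+2)\lfloor hm\rfloor$, form the blocks in index order. Let $D_W$ be the event that $\|G_S-G^0\|\le\delta$ and every atom outside $S$ is quiet at all times $t<T$.

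Since $\mu>2\bar R$, we have $d\,p(\mu,\sigma)=ne^{R\nu}p(\mu,\sigma)=o(n)$. Lemmas 2, 4 and 5 give
$$\mathbb P(D_W)\ge e^{-N(K+\delta)}\big(1-p(\mu,\sigma)\big)^d=e^{-N(K+\delta+o(1))}.$$

On $D_W$, the full run agrees with the run on $S$ for $T$ iterations. So OMP$_\alpha$ fails, and $W$ contains the first $n$ wrong selections of the full run. At most $\binom d{n'-n}$ of the events $D_W$ can therefore occur together, and
$$P_{\rm f}\ge\binom{d-m}{n'}\binom d{n'-n}^{-1}e^{-N(K+\delta+o(1))}\ge e^{-N(K-\bar\beta\bar R+\delta+o(1))}.$$
Here we used that the ratio of binomial coefficients is at least $e^{n\ln(d/n)-O(m)}$.

Finally let $\delta\to0$, then $B\to\infty$, then $\zeta\to0$. The recursion for $a_i$ is an Euler scheme, so $a_{B+2}\to a(\bar\beta)$, where
$$a'=-a\max\{a,2\bar R\},\qquad a(0)=\lambda.$$
By (1) and the choice of $b$, we have $\lambda^2\ge2\bar R$ if $b>0$, and $\lambda^2\le2\bar R$ if $b<\bar\beta$. Thus $a(\tau)=\lambda/(1+\lambda\tau)$ on $[0,b]$, with $a(b)=\lambda^2$, and $a(\bar\beta)=\lambda^2e^{-2\bar R(\bar\beta-b)}$. Consequently
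$$K-\bar\beta\bar R\to E(b)-b\bar R=\mathcal E(\bar\beta,\bar R).$$
This completes the proof of Theorem 2. □

### F. Cross-checking with earlier results

The bound (6) does not require $m$ to be large. With $\mu=\frac12$ and $|W|=n$, it gives $\mathbb P(F_W)\le e^{-cn\nu}$ once $\nu$ exceeds an absolute constant. Proposition 1 then proves Theorem 1 for all $m\ge1$ and $d\ge4m$, without assuming independent selections. At $\alpha=0$, Theorem 2(a) recovers the constant 2 of [3] and extends it to Bernoulli matrices.

## IV. Unknown Sparsity and Noise

The scheme OMP$_\infty$ of [1] stops when the residual vanishes, so it does not need $m$. The effect of noise is left open there. Our upper bound covers both.

**Corollary 1.** *For every $\varepsilon>0$ there are $M$ and $A>1$ such that the following holds under the assumptions of Theorem 2(a). Let $\boldsymbol v=\boldsymbol{\Phi s}+\boldsymbol\eta$, where $\boldsymbol\eta$ is fixed and $\|\boldsymbol\eta\|\le\varrho$. Run OMP until $\|\boldsymbol r_t\|\le A\varrho$. Except with probability $e^{-N[\mathcal E(\beta,R)-\varepsilon\beta]}$, it stops within $m+\lfloor\alpha m\rfloor$ iterations and*
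$$\|\hat{\boldsymbol s}-\boldsymbol s\|\le5(A+1)\varrho.$$

*Proof.* End every run by this rule. Before a run ends, $\|\boldsymbol\eta\|\le\|\boldsymbol r_t\|/A$. With $z=\boldsymbol s-\hat{\boldsymbol s}$, we have
$$\|\boldsymbol r_t\|^2=\langle\boldsymbol r_t,\boldsymbol\Phi z_I\rangle+\langle\boldsymbol r_t,\boldsymbol\eta\rangle,\qquad\|\boldsymbol\Phi z\|\le(1+1/A)\|\boldsymbol r_t\|.$$
So $\gamma_t>0$, and (2) holds with the conclusion $\theta_t\ge\kappa\mu$, where $\kappa=\big(\frac{A-1}{A+1}\big)^2$.

Lemmas 1–3 are unchanged. Section III.D therefore bounds $\mathbb P(F_W)$ with its exponent multiplied by $\kappa$. The loss is at most $(1-\kappa)\beta N/2$, which is below $\varepsilon\beta N/2$ for large $A$.

If no $F_W$ of the chosen size $k\le n$ occurs, the run ends with fewer than $k$ wrong atoms. Then $\|z\|\le\sqrt{20}\,\|\boldsymbol\Phi z\|\le5(A+1)\varrho$. □

## V. Numerical Values

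Table I evaluates the formula $\mathcal E(\alpha,1/\mathrm C_0)/\alpha$. By Theorem 2, this is the supremum of the constants $\mathrm c_0$ allowed in Theorem 1 for large $m$ and $N/m$.

TABLE I. BEST ASYMPTOTIC VALUE OF $\mathrm c_0$

| $\mathrm C_0$ | $\alpha\to0$ | $\alpha=1/4$ | $\alpha=1/2$ | $\alpha=1$ |
|---|---|---|---|---|
| 2 | 0 | 0 | 0 | 0 |
| 3 | 0.167 | 0.076 | 0.038 | 0.019 |
| 4 | 0.250 | 0.160 | 0.106 | 0.054 |
| 8 | 0.375 | 0.285 | 0.231 | 0.165 |
| $\to\infty$ | 0.500 | 0.410 | 0.356 | 0.290 |

For example, at $\mathrm C_0=3$ the exponent $\mathcal E$ is constant for $0.276\le\alpha\le1$. Further iterations in that range do not improve it.

## VI. Discussions

Theorem 2 determines both constants in the guarantee for OMP$_\alpha$, and shows that signals of equal magnitudes are the worst on the exponential scale. It also confirms, on that scale, the agreement between Gaussian and Bernoulli measurements observed experimentally in [1].

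The result concerns a fixed signal, and its sharp form needs both $m$ and $N/m$ to be large. For $R>\frac12$, it asserts that the exponent is zero, not that the failure probability tends to one. The range $\alpha>1$ is not covered. The same formula cannot hold for Bernoulli matrices at every $\alpha$: $E(b)$ is unbounded, while a wrong atom equals a given correct atom with probability $2^{-N}$. It would be interesting to find where the two ensembles separate.

## References

[1] S. K. Sahoo and A. Makur, "Signal recovery from random measurements via extended orthogonal matching pursuit," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," arXiv:1105.5853.

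[4] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] J. Wang and B. Shim, "Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?" arXiv:1211.4293.

[6] E. Livshitz and V. Temlyakov, "Sparse approximation and recovery by greedy algorithms," arXiv:1303.3595.

[7] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[8] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[9] D. Hsu, S. M. Kakade, and T. Zhang, "A tail inequality for quadratic forms of subgaussian random vectors," *Electron. Commun. Probab.*, vol. 17, 2012.

[10] K. L. Clarkson and P. W. Shor, "Applications of random sampling in computational geometry, II," *Discrete Comput. Geom.*, vol. 4, 1989.

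[11] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[12] D. Achlioptas, "Database-friendly random projections: Johnson–Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, vol. 66, 2003.

## Appendix

### A. Property (P$_1$)

For Gaussian entries the expectation equals $(1+q)^{-1/2}e^{\omega^2/(2(1+q))}$, so (P$_1$) holds.

For Bernoulli entries, a comparison with Gaussians for the positive quadratic exponent appears in [12]. For the negative exponent we use induction on the number of signs. Write $Z=a\epsilon+Y$, where $\epsilon$ is one sign and $Y$ is the remaining sum, of variance $1-a^2$. Put $u=qa^2$. Averaging over $\epsilon$ and using $\cosh y\le e^{y^2/2}$ gives
$$\mathbb E\,e^{\omega Z-qZ^2/2}\le e^{a^2\omega^2/2-u/2}\,\mathbb E\,e^{(1-u)(\omega Y-qY^2/2)}.$$
Let $q'=(1-u)(q-u)\in[0,1]$. The last expectation is at most $e^{(1-a^2)\omega^2/2}(1+q')^{-1/2}$. This is trivial if $Y=0$, and otherwise follows from the induction hypothesis. Since $q\le1$,
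$$1+q'=(1+q)(1-u)+u^2\ge(1+q)(1-u+u^2/2)\ge(1+q)e^{-u}.$$
Combining these bounds proves (P$_1$).

### B. The lower bound on (8)

Put $V_i=\ln(1+(b-ih)\mu_i)$, so that $V_0=\ln(1+b\mu_0)$ and $V_B=0$. Fix $i\ge1$ and write
$$x=(b-ih)\mu_{i-1},\qquad y=h\mu_{i-1},\qquad u=\max\{q_i,y\}.$$
Since $b\le1$, we have $x+y\le1$. The concave function $t\mapsto t-xt^2$ is at least $y-h^2$ at both ends of $[y,1]$, and hence at $u$. Therefore
$$(1+u)\big(1+x(1-u)\big)=1+x+u-xu^2\ge1+x+y-h^2.$$
It follows that
$$e^{V_{i-1}-V_i}=\frac{1+x+y}{1+x(1-q_i)}\le\frac{1+x+y}{1+x(1-u)}\le1+u+h^2.$$
If $q_i<y$, then $u=y=h\mu_i+yq_i\le h\mu_i+h^2$. Otherwise $u=q_i$. In both cases
$$V_{i-1}-V_i\le\max\{h\mu_i,\ln(1+q_i)\}+2h^2.$$
Summing over $i$ and using $Bh\le1$, we find that (8) is at least
$$\tfrac12\big[g(\mu_0)+\ln(1+b\mu_0)\big]-h.$$
For $\mu_0\ge\frac12$, the bracket is at least $2E(b)$ by (1). On $[0,\frac12]$ it is nonincreasing in $\mu_0$, because $b\le1$. Hence (8) is at least $E(b)-h$.
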